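\documentclass{article}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{A simple randomized strategy in the mirror game with a secret matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the mirror game, Alice and Bob alternately name numbers from $[1,2N]$, and Alice begins. Whoever repeats a number loses, and the game is tied if the numbers run out. Feige [2019] proved that if Alice has oracle access to a uniformly random perfect matching that is hidden from Bob, then $O((\log N)^3)$ bits of memory let her avoid losing with probability at least $1-\frac{1}{N}$.

We give a short, self-contained proof of this theorem. Alice chooses some private random sets, and remembers the count and the sum of the unused numbers in each. The proof needs no recovery of several missing numbers, no comparison of random processes and no concentration inequality. The oracle only has to return the partner of a given number.
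\end{abstract}

\section{Introduction}

The {\em mirror game} of Garg and Schneider~\cite{GS} is played on the set $[1,2N]=\{1,\ldots,2N\}$. Alice moves first, and each move consists of declaring a number. A player who repeats an earlier number loses. After $2N$ moves without a repetition, the game is tied.

Bob needs very little memory. He splits the numbers into pairs, and answers each number of Alice with its {\em partner}. This is the {\em mirror strategy}. In contrast, a deterministic Alice who never loses needs $\Omega(N)$ bits~\cite{GS}.

Garg and Schneider therefore gave a randomized Alice an {\em auxiliary random matching}: a uniformly random perfect matching $M$ on $[1,2N]$, which she may consult without storing it. Bob has unbounded memory and knows her strategy, but he sees only the declared numbers. In this model they achieved a losing probability of $O(\frac1N)$ with $O(\sqrt{N}(\log N)^2)$ bits. Feige~\cite{F} reduced the memory to $O((\log N)^3)$ bits, and it is his theorem that we prove here.

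\begin{theorem}
\label{thm:main}
For every $N\ge 2$, Alice has a randomized strategy in the auxiliary random matching model that uses $O((\log N)^3)$ bits of memory, including her private coins, and loses with probability at most $\frac{1}{N}$ against every strategy of Bob. In particular, if Bob never repeats a number, the game is tied with probability at least $1-\frac1N$.
\end{theorem}

As in~\cite{GS,F}, Alice declares a number and then mirrors Bob until he declares the partner of that number. At that point she must {\em restart} from some undeclared number, and the whole difficulty is to find one.

Feige assumes that the pairs of $M$ come as a randomly ordered list. He cuts the list into blocks of doubling sizes, and keeps enough power sums to recover the last $\Theta(\log N)$ numbers of each block. A comparison between two processes of drawing balls from bins then shows that, with high probability, the first unfinished block can always be recovered.

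The work closest to ours is that of Menuhin and Naor~\cite{MN}. For a card guessing problem, they track subsets chosen by pairwise independent hashing and recover the last missing element of each. They then amplify the success probability using hash functions of higher independence. In Section~6.1 of their paper they suggest a strategy for Alice that combines this machinery with a secret matching. We take from them the idea of restarting from hashed subsets. The underlying data structure is a standard one for sampling from streams (see~\cite{FIS}). Meeting an adaptive opponent with sketches that have not yet influenced the output is also a known idea, called sketch switching in~\cite{BJWY}.

Our simplification is to divide the game into {\em phases}, in each of which the number of undeclared numbers halves, and to observe that {\em a single random set gets Alice through the rest of a phase with constant probability}. With probability at least $\frac18$ the set contains exactly one undeclared number, and with probability at least $\frac12$ Bob then misses the partner of this number until the phase is over. So $O(\log N)$ sets per phase suffice. Alice never recovers more than one number from a set, and we need neither a bound on the total number of restarts nor a separately amplified procedure for finding an undeclared number.

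\section{Proof of the main theorem}

Let $n=\lceil \log_2 2N\rceil$, and note that $n\le N$. Let $F$ be the field with $2^{n+1}$ elements, written as strings of $n+1$ bits. Binary notation identifies $[1,2N]$ with a subset of $F$.

\begin{definition}
\label{def:sample}
For $1\le i\le n$, an {\em $i$-sample} is the random set
\[
T=\{x\in[1,2N] : \mbox{the first $i+1$ bits of $ax+b$ are zero}\},
\]
where $a$ and $b$ are independent uniformly random elements of $F$.
\end{definition}

\begin{lemma}
\label{lem:one}
Let $U\subseteq[1,2N]$ be a fixed set with $2^{i-1}<|U|\le 2^i$. An $i$-sample $T$ satisfies $|T\cap U|=1$ with probability at least $\frac18$.
\end{lemma}

This is the isolation argument of Valiant and Vazirani~\cite{VV}. Here is the full proof.

\medskip

\begin{proof}
For $x\ne y$ the map $(a,b)\mapsto(ax+b,ay+b)$ is a bijection of $F^2$. Hence the events $x\in T$ are pairwise independent, and each has probability $2^{-i-1}$. Given that a particular $x\in U$ lies in $T$, the probability that some other member of $U$ does is at most $2^i\cdot 2^{-i-1}=\frac12$. Summing over $x$ gives $\Pr[|T\cap U|=1]\ge |U|\cdot 2^{-i-1}\cdot\frac12\ge\frac18$.
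\end{proof}

Alice accesses $M$ as in~\cite{GS}: she gives the oracle a number $y$ and receives its partner $M(y)$. If $M$ is given as a list, as in~\cite{F}, she answers such a query by scanning the list. We turn to Theorem~\ref{thm:main}.

\medskip

\begin{proof}
Let $U$ denote the current set of undeclared numbers. For $1\le i\le n$, {\em phase $i$} consists of those turns of Alice that begin with $2^{i-1}<|U|\le 2^i$. Put $k=\lceil 32\ln N\rceil$.

\medskip\noindent{\em The strategy.}
For each $i$, Alice draws $i$-samples $T_{i,1},\ldots,T_{i,k}$. All samples are independent of each other and of $M$. For each sample $T$ she keeps the size and the integer sum of $T\cap U$. She initializes these counters by going over $[1,2N]$, and whenever either player declares a number $x\in T$ she subtracts $1$ and $x$ from them. When the size is $1$, the sum is an undeclared number.

Alice begins by declaring $g=1$. When Bob declares $y$, she answers $M(y)$, unless $M(y)=g$, in which case she restarts. To restart in phase $i$, she {\em inspects} $T_{i,1},T_{i,2},\ldots$ in this order, and stops at the first sample that contains exactly one undeclared number. She declares this number, and it becomes the new $g$. If there is no such sample, she {\em aborts}.

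We may assume that Bob is deterministic and never repeats a number. By induction, after each move of Alice the declared numbers consist of $g$ and some complete pairs of $M$. So $M(y)$ is undeclared whenever it differs from $g$, and Alice can lose only by aborting.

\medskip\noindent{\em Memory.}
Each sample takes $O(n)$ bits, for $a$, $b$ and the two counters. Another $O(n)$ bits suffice for $g$, for $|U|$ and for all computations (including an exhaustive search for an irreducible polynomial that defines $F$). The total is $O(kn^2)=O((\log N)^3)$.

\medskip\noindent{\em The probability of aborting.}
A sample has no effect on the play before it is first inspected, and a pair of $M$ has none before Alice queries it. In the analysis we reveal each of them only at that moment. What has been revealed determines the play so far, and also what is to be revealed next. Hence, conditioned on everything revealed so far, the following hold.

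\begin{enumerate}

\item A sample that is about to be inspected for the first time still has its original distribution, while $U$ is fixed. By Lemma~\ref{lem:one}, Alice stops at this sample with probability at least $\frac18$.

\item When Bob has just declared $y$, the unrevealed part of $M$ is a uniformly random perfect matching on $U\cup\{g,y\}$. So Alice has to restart with probability $\frac{1}{|U|+1}$, which in phase $i$ is less than $2^{1-i}$. As $|U|$ drops by two between her turns, a turn of phase $i$ is followed by at most $2^{i-2}$ further turns of that phase. By a union bound, after a successful restart the probability of another restart in the same phase is at most $2^{i-2}\cdot 2^{1-i}=\frac12$.

\end{enumerate}

Fix $i$. For $1\le j\le k$, let $E_j$ be the event that $T_{i,j}$ is ever inspected, and let $E_{k+1}$ be the event that Alice aborts in phase $i$. The event $E_{j+1}$ can occur only after the first inspection of $T_{i,j}$. Given any history leading up to that inspection, with probability at least $\frac18\cdot\frac12$ Alice stops at $T_{i,j}$ and never restarts again in phase $i$, in which case $E_{j+1}$ does not occur. Thus $\Pr[E_{j+1}]\le\frac{15}{16}\Pr[E_j]$, and
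\[
\Pr[E_{k+1}]\le\left(\frac{15}{16}\right)^k\le e^{-k/16}\le\frac{1}{N^2}.
\]
There are $n\le N$ phases, so Alice aborts with probability at most $\frac1N$.
\end{proof}

\section{Discussion}
\label{sec:discuss}

Bob may well learn something about the samples that Alice has inspected. The proof does not have to measure this information, because it relies on a sample only at its first inspection. Nor does it use an order on the pairs of $M$. It therefore covers the oracle that answers only partner queries, an extension that Feige expected but did not prove.

The proof also applies in the following two settings.

\begin{description}

\item[A random list and no coins.] In~\cite{F} the only source of randomness is the list $M_1,\ldots,M_N$ of the pairs of $M$, in uniformly random order. This source suffices here as well. For each $t\le N/2$, Alice can test whether $\min M_{2t-1}<\min M_{2t}$. Conditioned on $M$, the outcomes are $\lfloor N/2\rfloor$ independent fair bits. Her samples require $2(n+1)nk=O((\log N)^3)$ bits, so these are enough once $N$ exceeds an absolute constant. For smaller $N$ she remembers all declared numbers. Hence in the list model Theorem~\ref{thm:main} holds with an Alice who is deterministic given the oracle.

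\item[A random Bob and no oracle.] The randomness of $M$ was used only to obtain the restart probability $\frac{1}{|U|+1}$. If Bob always picks a uniformly random undeclared number, then the restart probability is the same for a fixed matching such as $M(x)=2N+1-x$. Revealing Bob's choices one at a time in place of the pairs of $M$, the same proof gives the same bounds for an Alice who has only her private coins.

\end{description}

\end{document}
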